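# On von Neumann's Theorem for Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximally monotone operators $B$ on a real Hilbert space for which $L^*\circ B\circ L$ is maximally monotone whenever $L$ is a closed, densely defined linear operator with dense range. They are those for which the set of pairs admissible in the Brézis–Haraux lemma has finite codimension and nonempty relative interior or, equivalently, those which satisfy an inequality of Gårding type. For any other $B$, the composition can fail to have a closed graph, and this is detected by the unitary orbit of a single self-adjoint operator.

**Keywords.** composite monotone operator; Fitzpatrick function; Gårding inequality; unbounded operator

**2020 Mathematics Subject Classification.** 47H05; 47B25; 47A06

---

In [12] von Neumann proved that every closed, densely defined linear operator $L$ between Hilbert spaces satisfies
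$$
\operatorname{ran}(\mathrm{Id}+L^*\circ L)=\mathcal H,
$$
where $\mathcal H$ is the space in which $L$ is defined. In other words, $L^*\circ L$ is maximally monotone. Operators in divergence form arise when a maximally monotone operator $B$ is inserted between $L^*$ and $L$. Maximality persists if $B$ is linear, bounded, and strongly monotone, and positive results are available in several other settings [8, 11, 13, 15, 16]. In general it is lost, which has motivated substitutes for the pointwise composition [14]. Recently, Bùi [6, Theorem 8] used a lemma of Brézis and Haraux [5] to describe the range of such compositions. He allows $L$ to be unbounded, but maximality is a hypothesis. This suggests a question which does not seem to have been raised: *for which $B$ does von Neumann's theorem hold for $L^*\circ B\circ L$?* We answer it in Theorem 9 and Corollary 12. The domain and the range of $B$ do not suffice to decide it. The deciding object is the set of pairs to which the Brézis–Haraux lemma applies.

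Throughout,
$$
\mathcal H\text{ and }\mathcal G\text{ are real Hilbert spaces and }B\colon\mathcal G\to2^{\mathcal G}\text{ is maximally monotone.}
$$
A *linear relation* is an operator $L\colon\mathcal H\to2^{\mathcal G}$ whose graph is a vector subspace. It is *closed* if its graph is closed. Its adjoint is defined by declaring that $u\in L^*v$ if $\langle x\mid u\rangle=\langle y\mid v\rangle$ for every $(x,y)\in\operatorname{gra}L$. By a *closed operator* we mean a closed linear relation which is densely defined and at most single-valued. In this case $\operatorname{dom}L^*$ is dense.

We use two classical facts freely [2]. By Minty's theorem, a monotone operator $M$ is maximally monotone if and only if $\mathrm{Id}+M$ is surjective. By Rockafellar's theorem, the sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.

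**Notation 1.** As in [6], $\operatorname{rint}C$ is the interior of a set $C$ relative to its closed affine hull $\overline{\operatorname{aff}}\,C$, and $C\simeq D$ means that $\overline C=\overline D$ and $\operatorname{rint}C=\operatorname{rint}D$. We call $C$ *thick* if
$$
\operatorname{rint}C\neq\varnothing\quad\text{and}\quad\overline{\operatorname{aff}}\,C\text{ has finite codimension}.
$$
This property is preserved by $\simeq$. The coordinate projections of the Hilbert space $\mathcal G\times\mathcal G$ are $\pi_1$ and $\pi_2$. For $z=(y,v)$ and $z'=(y',v')$ in this space, we set
$$
q(z)=\langle y\mid v\rangle,\qquad [z,z']=\langle y\mid v'\rangle+\langle y'\mid v\rangle,\qquad P_Ez=(P_Ey,P_Ev),
$$
where $P_E$ is the projector onto a closed subspace $E$ of $\mathcal G$. Thus $q(z+z')=q(z)+[z,z']+q(z')$. Finally,
$$
\Omega_B=\Bigl\{w\in\mathcal G\times\mathcal G\Bigm|\inf_{b\in\operatorname{gra}B}q(b-w)>-\infty\Bigr\}.
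$$
This set contains $\operatorname{gra}B$. It is convex, being the domain of the lower semicontinuous convex function $F_B\colon w\mapsto\sup_{b\in\operatorname{gra}B}([w,b]-q(b))$ of Fitzpatrick [10].

We begin with some elementary properties of thick sets.

**Lemma 2.** *Let $C$ be a thick convex subset of a real Hilbert space $\mathcal K$. Then the following hold:*

*(i) If $V$ is a vector subspace such that $\overline V\cap\operatorname{rint}C\neq\varnothing$, then $0\in\operatorname{rint}(C-V)$. If $V$ is dense, then $C-V=\mathcal K$.*

*(ii) Every convex set containing $C$ is thick. So is the image of $C$ under a bounded linear surjection $\pi$ onto a Hilbert space.*

*Proof.* Let $Y$ be the subspace parallel to $\overline{\operatorname{aff}}\,C$. Since $Y$ is closed and of finite codimension, every subspace containing $Y$ is closed.

(i): The subspace $Z=Y+V$ is closed, and $Z=Y\oplus V_0$ for some finite-dimensional subspace $V_0$ of $V$. Since $C$ meets $\overline V\subset Z$, we have $C\subset Z$. The set $O=\operatorname{rint}C+V_0$ is open in $Z$ and meets $\overline V$, so it meets $V$. Hence $0\in O-V\subset C-V\subset Z$, and $O-V$ is open in $Z$. If $V$ is dense, then $Z=\mathcal K$ and $O-V=\mathcal K$.

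(ii): Let $D\supset C$ be convex. If $d\in D\setminus\overline{\operatorname{aff}}\,C$, then $\operatorname{conv}(C\cup\{d\})$ is a thick subset of $D$ of smaller codimension. After finitely many such steps we reach a thick subset of $D$ whose closed affine hull contains $D$. Hence $D$ is thick. Next, $\pi(Y)$ has finite codimension, and it is closed because $Y+\ker\pi$ is closed. The open mapping theorem applied to $\pi\colon Y\to\pi(Y)$ shows that $\pi(C)$ is thick. ∎

The Brézis–Haraux lemma [5, Lemmes 1 et 1'] will be used in the form given in [6, Corollary 5].

**Lemma 3 (Brézis–Haraux).** *Let $M\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and suppose that $\operatorname{ran}M\subset W\subset\mathcal H$ and*
$$
(\forall w\in W)(\exists\,z\in\mathcal H)\quad\inf_{(x,u)\in\operatorname{gra}M}\langle x-z\mid u-w\rangle>-\infty.
$$
*Then $\operatorname{ran}M\simeq W\simeq\operatorname{conv}W$.*

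In particular, as in [6, Example 7],
$$
\operatorname{dom}B\simeq\pi_1(\Omega_B)\quad\text{and}\quad\operatorname{ran}B\simeq\pi_2(\Omega_B).\tag{1}
$$

The thickness of $\Omega_B$ can be read off the graph of $B$. Let us call $B$ *essentially coercive* if there exist $\gamma>0$ and a finite-dimensional subspace $E$ of $\mathcal G$ such that
$$
(\forall b\in\operatorname{gra}B)\quad\|b\|\leq\gamma\bigl(1+|q(b)|+\|P_Eb\|\bigr).\tag{2}
$$
This property is invariant under translations of the graph. Indeed, $E$ may be enlarged, and $|q(b+z)-q(b)|\leq\|z\|\,\|P_Eb\|+|q(z)|$ whenever $z\in E\times E$.

**Lemma 4.** *The operator $B$ is essentially coercive if and only if $\Omega_B$ is thick.*

*Proof.* Translating $\operatorname{gra}B$ translates $\Omega_B$, so we assume that $0\in\operatorname{gra}B$. Then $q\geq0$ on $\operatorname{gra}B$.

Suppose that $\Omega_B$ is thick. Set $Y=\overline{\operatorname{aff}}\,\Omega_B$ and take $w_0\in\operatorname{rint}\Omega_B$. The restriction of $F_B$ to the Hilbert space $Y$ is lower semicontinuous, convex, and finite near $w_0$, hence bounded above near $w_0$. Thus there exist $\rho>0$ and $\mu\in\mathbb R$ such that
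$$
[w_0+w,b]\leq\mu+q(b)\quad\text{for all }b\in\operatorname{gra}B\text{ and all }w\in Y\text{ with }\|w\|\leq\rho.
$$
Choose a finite-dimensional $E$ such that $E\times E$ contains $w_0$ and $Y^\perp$. Then $E^\perp\times E^\perp\subset Y$. Taking the supremum over the admissible $w$ in this subspace gives
$$
\rho\|b-P_Eb\|\leq\mu+q(b)+\|w_0\|\,\|P_Eb\|,
$$
and (2) follows.

Conversely, suppose that (2) holds, and set
$$
N=\{p\mid(\forall w\in\Omega_B)\ [p,w]=0\}\quad\text{and}\quad Y=\{w\mid(\forall p\in N)\ [p,w]=0\}.
$$
Let $p\in N$. For every $b\in\operatorname{gra}B$, we have $q(b-p)=q(b)+q(p)\geq q(p)$. Hence $p\in\Omega_B$, and therefore $q(p)=[p,p]/2=0$. Consequently, $q(b+p-b')=q(b-b')\geq0$ for all $b,b'\in\operatorname{gra}B$, and maximality yields $b+p\in\operatorname{gra}B$. This shows that $N\subset\operatorname{gra}B$ and that
$$
\operatorname{gra}B=\Gamma+N,\quad\text{where}\quad\Gamma=N^\perp\cap\operatorname{gra}B.
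$$
Applying (2) to $tp$ and letting $t\to+\infty$, we get $\|p\|\leq\gamma\|P_Ep\|$. Thus $N$ is finite-dimensional, and $Y$ is a closed subspace of finite codimension which contains $\Omega_B$.

For $w\in\Omega_B$ and $b\in\Gamma$, set $\varphi_w(b)=F_B(w)+q(b)-[w,b]\geq0$. We claim that there exist a nonempty finite set $I\subset\Omega_B$ and an integer $m\geq1$ such that
$$
(\forall b\in\Gamma)\quad\sum_{w\in I}\varphi_w(b)\geq\frac{\|b\|}{m}-m.\tag{3}
$$
Otherwise, choose a point violating (3) for each pair $\alpha=(I,m)$. This produces a net $(b_\alpha)$ in $\Gamma$ such that $\|b_\alpha\|\to+\infty$ and $\varphi_w(b_\alpha)/\|b_\alpha\|\to0$ for every $w\in\Omega_B$. The choice $w=0$ gives $q(b_\alpha)/\|b_\alpha\|\to0$. In turn, $[w,b_\alpha]/\|b_\alpha\|\to0$ for every $w\in\Omega_B$. Every weak cluster point of $(b_\alpha/\|b_\alpha\|)$ therefore lies in $N\cap N^\perp=\{0\}$, whence $\|P_Eb_\alpha\|/\|b_\alpha\|\to0$. This contradicts (2) and proves the claim.

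Let $w_0\in\Omega_B$ be the barycenter of $I$. By (3), there exist $\rho>0$ and $\mu\in\mathbb R$ such that $q(b)-[w_0,b]\geq\rho\|b\|-\mu$ on $\Gamma$. If $w\in Y$ and $\|w\|\leq\rho$, then
$$
(\forall b\in\Gamma)(\forall p\in N)\quad[w_0+w,b+p]-q(b+p)=[w_0+w,b]-q(b)\leq\mu,
$$
so that $w_0+w\in\Omega_B$. Hence $\overline{\operatorname{aff}}\,\Omega_B=Y$ and $w_0\in\operatorname{rint}\Omega_B$. ∎

**Remark 5.** The thick closed convex sets are the compactly epi-Lipschitzian convex sets studied in [3]. The term "essentially coercive" is borrowed from the theory of bilinear forms [1]; see Example 14 for the linear case of (2).

Next, we derive a maximality criterion by applying Lemma 3 to a variant of the Kuhn–Tucker operator of [6, Example 12].

**Lemma 6.** *Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone and let $L\colon\mathcal H\to2^{\mathcal G}$ be a closed linear relation such that $\operatorname{dom}L\cap\operatorname{int}\operatorname{dom}A\neq\varnothing$. Suppose that*
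$$
0\in\operatorname{rint}\Bigl(\Omega_B-\bigl(\operatorname{conv}L(\operatorname{dom}A)\bigr)\times\operatorname{dom}L^*\Bigr).\tag{4}
$$
*Then $A+L^*\circ B\circ L$ is maximally monotone.*

*Proof.* The relation $S\colon(x,v)\mapsto L^*v\times(-Lx)$ is monotone. Given $(h,g)\in\mathcal H\times\mathcal G$, decompose $(h,-g)=(x,m)+(l,-v)$ along $\operatorname{gra}L$ and $(\operatorname{gra}L)^\perp$. Then $l\in L^*v$ and $(h,g)\in(x,v)+S(x,v)$. So $S$ is maximally monotone. On $\mathcal H\times\mathcal G\times\mathcal G$, define
$$
M\colon(x,v,y)\mapsto(x+Ax+L^*v)\times(y-Lx)\times(By-v).
$$
This is the sum of $S\times B$, of $A\times0\times0$, and of the bounded monotone linear operator $(x,v,y)\mapsto(x,y,-v)$. By Rockafellar's theorem, $M$ is maximally monotone. Its range lies in
$$
W=\mathcal H\times\bigl(\Omega_B-L(\operatorname{dom}A)\times\operatorname{dom}L^*\bigr).
$$
Take $w\in W$ and write $w=(h,\bar y-m',\bar v-v')$, where $(\bar y,\bar v)\in\Omega_B$, $m'\in Lx'$, $x'\in\operatorname{dom}A$, and $v'\in\operatorname{dom}L^*$. Fix $a'\in Ax'$ and $l'\in L^*v'$. Every $u\in M(x,v,y)$ has the form $u=(x+a+l,y-m,s-v)$ with $a\in Ax$, $l\in L^*v$, $m\in Lx$, and $s\in By$. Since $\langle x-x'\mid l-l'\rangle=\langle m-m'\mid v-v'\rangle$, we obtain
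$$
\bigl\langle(x,v,y)-(x',v',\bar y)\bigm|u-w\bigr\rangle
=\langle x-x'\mid x+a'+l'-h\rangle+\langle x-x'\mid a-a'\rangle+\langle y-\bar y\mid s-\bar v\rangle.
$$
The first term is a coercive quadratic function of $x$. The second is nonnegative. The third is bounded below because $(\bar y,\bar v)\in\Omega_B$. Thus Lemma 3 and (4) yield
$$
\mathcal H\times\{(0,0)\}\subset\operatorname{rint}\operatorname{conv}W\subset\operatorname{ran}M.
$$
Finally, $(h,0,0)\in M(x,v,y)$ means that $y\in Lx$, $v\in By$, and $h\in x+Ax+L^*v$. Since $A+L^*\circ B\circ L$ is monotone, Minty's theorem applies. ∎

The converse direction rests on the following fact. When (2) fails, one can move from any point of $\operatorname{gra}B$ to another by a step of fixed length on which $q$ almost vanishes and which is almost orthogonal to any prescribed finite-dimensional subspace.

**Lemma 7.** *Suppose that $\Omega_B$ is not thick. Let $z\in\operatorname{gra}B$, let $E$ be a finite-dimensional subspace of $\mathcal G$, and let $\varepsilon>0$. Then there exists $p=(\eta,\nu)$ such that*
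$$
z+p\in\operatorname{gra}B,\qquad\bigl|\|p\|-2\bigr|\leq\varepsilon,\qquad0\leq q(p)\leq\varepsilon,\qquad\|P_Ep\|\leq\varepsilon.\tag{5}
$$
*If $\operatorname{dom}B$ is not thick, we can require in addition that $\|\eta\|\leq\varepsilon$.*

*Proof.* We assume that $z=0$. Let $0<\delta\leq1/4$. By Lemma 4, some $b\in\operatorname{gra}B$ satisfies $1+q(b)+\|P_Eb\|\leq\delta\|b\|$. Set $\lambda=2/\|b\|$. Then
$$
\lambda\leq\tfrac12,\qquad\|\lambda b\|=2,\qquad\lambda q(b)\leq2\delta,\qquad\|P_E(\lambda b)\|\leq2\delta.
$$
Minty's theorem provides $e\in\mathcal G$ such that $p=\lambda b+(e,-e)\in\operatorname{gra}B$. We have
$$
-\|e\|^2=q(p-\lambda b)=\lambda q(p-b)+(1-\lambda)q(p)-\lambda(1-\lambda)q(b),
$$
and $q(p-b)$, $q(p)$, and $q(b)$ are nonnegative. Hence $\|e\|^2+q(p)/2\leq2\delta$. Thus $q(p)\leq4\delta$ and $\|p-\lambda b\|\leq2\sqrt\delta$, which gives (5) for $\delta$ small enough.

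Now suppose that $\operatorname{dom}B$ is not thick. Since $\operatorname{dom}(B+\mathrm{Id})=\operatorname{dom}B$, (1) and Lemma 2(ii) show that $\Omega_{B+\mathrm{Id}}$ is not thick. Apply the first part to $B+\mathrm{Id}$ with a tolerance $\varepsilon'$ such that $\varepsilon'+\sqrt{\varepsilon'}\leq\varepsilon$. We get $p'=(\eta,\eta+\nu)$, where $p=(\eta,\nu)\in\operatorname{gra}B$ and $\|\eta\|^2+q(p)=q(p')\leq\varepsilon'$. Since $q(p)\geq0$, it follows that $\|p-p'\|=\|\eta\|\leq\sqrt{\varepsilon'}$. So $p$ has all the required properties. ∎

We can now settle the question for each unitary orbit of injective self-adjoint operators. If such an operator $L$ and its inverse are both bounded, then $L\circ B\circ L$ is maximally monotone by Lemma 6. Three cases remain.

**Theorem 8.** *Let $T$ be an injective self-adjoint operator in $\mathcal G$ such that $T$ or $T^{-1}$ is unbounded. Set*
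$$
C=\begin{cases}
\Omega_B,&\text{if both $T$ and $T^{-1}$ are unbounded;}\\
\operatorname{dom}B,&\text{if $T$ is bounded;}\\
\operatorname{ran}B,&\text{if $T^{-1}$ is bounded.}
\end{cases}
$$
*Then the following hold:*

*(i) If $C$ is thick, then $L\circ B\circ L$ is maximally monotone for every $L$ unitarily equivalent to $T$.*

*(ii) If $C$ is not thick, then there exists $L$ unitarily equivalent to $T$ such that the graph of $L\circ B\circ L$ is not closed and, for every $(r,s)$ outside a meager subset of $\mathcal G\times\mathcal G$, the operator $x\mapsto L(B(Lx+r)-s)$ has empty domain.*

*Proof.* For an injective self-adjoint operator $L$, set
$$
\Lambda=\operatorname{ran}L\times\operatorname{dom}L\quad\text{and}\quad\Theta\colon\Lambda\to\mathcal G\times\mathcal G\colon(y,v)\mapsto(L^{-1}y,Lv).
$$
The subspace $\Lambda$ is dense, and
$$
\operatorname{gra}(L\circ B\circ L)=\Theta(\Lambda\cap\operatorname{gra}B)\quad\text{and}\quad(\forall z,z'\in\Lambda)\ \ [\Theta z,\Theta z']=[z,z'].\tag{6}
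$$
Moreover, $x\mapsto L(B(Lx+r)-s)$ has nonempty domain if and only if $(r,s)\in\operatorname{gra}B-\Lambda$. Replacing $(B,L)$ by $(B^{-1},L^{-1})$ inverts $L\circ B\circ L$ and swaps the coordinates of $\operatorname{gra}B-\Lambda$. The third case therefore reduces to the second, and we assume that $T^{-1}$ is unbounded.

(i): If $C=\Omega_B$, Lemma 2(i) gives $\Omega_B-\Lambda=\mathcal G\times\mathcal G$. If $T$ is bounded, then (1) and Lemma 2(i) give $\Omega_B-\Lambda=(\pi_1(\Omega_B)-\operatorname{ran}L)\times\mathcal G=\mathcal G\times\mathcal G$. In both cases Lemma 6 applies with $A=0$.

(ii): In both cases $\Omega_B$ is not thick, by (1) and Lemma 2(ii). The subspace $\mathcal D=\operatorname{dom}T\cap\operatorname{ran}T$ is dense by the spectral theorem. If $\mathcal G$ is separable, fix a sequence $(d_n)_{n\geq0}$ in $\mathcal D$ which is dense in $\mathcal G$.

We construct increasing finite-dimensional subspaces $E_n$ of $\mathcal G$, linear isometries $U_n\colon E_n\to\mathcal D$, each extending the previous one, and points $z_n\in(E_n\times E_n)\cap\operatorname{gra}B$. The steps $p_n=z_{n+1}-z_n=(\eta_n,\nu_n)$ will satisfy
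$$
\|p_n\|\geq1,\qquad(1+\|z_n\|)\,\|P_{E_n}p_n\|\leq2^{-n-2},\qquad\|T^{-1}U_{n+1}\eta_n\|+\|TU_{n+1}\nu_n\|\leq2^{-n}.\tag{7}
$$
Start with any $z_0\in\operatorname{gra}B$, the span $E_0$ of its two components, and any linear isometry $U_0\colon E_0\to\mathcal D$.

Suppose that $E_n$, $U_n$, and $z_n$ are given, and set $\theta=2^{-n-3}$. Since $T^{-1}$ is unbounded, the union over $k$ of the spectral subspaces of $|T|$ associated with the intervals $[1/k,\theta]$ is an infinite-dimensional subspace of $\mathcal D$. If $T$ is unbounded, the same is true for the intervals $[1/\theta,k]$. We can therefore choose orthonormal vectors $f,g\in\mathcal D$, orthogonal to $U_n(E_n)$, such that
$$
\|Tg\|\leq\theta\qquad\text{and, if $T$ is unbounded,}\qquad\|T^{-1}f\|\leq\theta.
$$
Let $\kappa$ bound the norms of $T$ and $T^{-1}$ on the finite-dimensional space $X=U_n(E_n)+\operatorname{span}\{f,g\}$.

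Now let $0<\varepsilon\leq1/4$, and take $p=(\eta,\nu)$ from Lemma 7 applied to $z_n$, $E_n$, and $\varepsilon$. If $T$ is bounded, we also require that $\|\eta\|\leq\varepsilon$. Set $(\eta',\nu')=p-P_{E_n}p$. By (5),
$$
\|p\|\leq3,\qquad\max\{\|\eta'\|,\|\nu'\|\}\geq1,\qquad|\langle\eta'\mid\nu'\rangle|=|q(p)-q(P_{E_n}p)|\leq2\varepsilon.
$$
Choose a linear isometry $J\colon\operatorname{span}\{\eta',\nu'\}\to\operatorname{span}\{f,g\}$ such that $J\eta'=\|\eta'\|f$ if $\|\eta'\|\geq1$, and $J\nu'=\|\nu'\|g$ otherwise. In either case,
$$
|\langle J\eta'\mid g\rangle|\leq2\varepsilon\quad\text{and}\quad|\langle J\nu'\mid f\rangle|\leq2\varepsilon.
$$
The map $U'=U_n\oplus J$ is an isometry from $E_n\oplus\operatorname{span}\{\eta',\nu'\}$ into $X$, and
$$
U'\eta=\alpha f+x_1,\qquad U'\nu=\beta g+x_2,
$$
where $|\alpha|\leq\|\eta\|$, $|\beta|\leq3$, and $x_1,x_2\in X$ have norm at most $3\varepsilon$. Hence
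$$
\|T^{-1}U'\eta\|+\|TU'\nu\|\leq\|\eta\|\,\|T^{-1}f\|+3\theta+6\kappa\varepsilon\leq6\theta+7\kappa\varepsilon.
$$
Here we used that $\|\eta\|\,\|T^{-1}f\|$ is at most $3\theta$ if $T$ is unbounded, and at most $\kappa\varepsilon$ if $T$ is bounded. Since $\kappa$ does not depend on $\varepsilon$ and $6\theta<2^{-n}$, a small enough $\varepsilon$ ensures (7) for $z_{n+1}=z_n+p$ and any extension $U_{n+1}$ of $U'$.

If $\mathcal G$ is not separable, set $U_{n+1}=U'$. Otherwise, extend $U'$ in at most two steps so that $d_n$ belongs to its domain and to its range. For the domain, normalize the component of $d_n$ orthogonal to the current domain, and send it to a unit vector of $\mathcal D$ orthogonal to the current range. For the range, normalize the component of $d_n$ orthogonal to the current range, which lies in $\mathcal D$, and assign to it a unit preimage orthogonal to the current domain. A step is omitted if the component is zero. Let $U_{n+1}$ be the resulting isometry. In both cases let $E_{n+1}$ be the domain of $U_{n+1}$. This completes the construction.

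The isometries $U_n$ have a common unitary extension $U\colon\mathcal G\to\mathcal G$. If $\mathcal G$ is separable, this follows by density. Otherwise, it follows from the fact that the orthogonal complements of $\bigcup_nE_n$ and $\bigcup_nU_n(E_n)$ both have the Hilbert dimension of $\mathcal G$.

Set $L=U^*TU$. Then $E_n\times E_n\subset\Lambda$ for every $n$. By (6) and the last inequality in (7), $(\Theta z_n)$ is a Cauchy sequence in $\operatorname{gra}(L\circ B\circ L)$. Let $a$ be its limit. On the other hand, the first two inequalities in (7) give
$$
\|z_{n+1}\|^2\geq\|z_n\|^2-2\|z_n\|\,\|P_{E_n}p_n\|+\|p_n\|^2\geq\|z_n\|^2+\tfrac12,
$$
so that
$$
\|z_n\|\to+\infty.\tag{8}
$$

Suppose that $a=\Theta z$ for some $z\in\Lambda$, and fix $n$. By (6), $[z_m,w]\to[z,w]$ as $m\to+\infty$ for every $w\in E_n\times E_n$. Hence $P_{E_n}z_m\to P_{E_n}z$. However, for $m>n$,
$$
\|P_{E_n}z_m-z_n\|\leq\sum_{k=n}^{m-1}\|P_{E_n}p_k\|\leq\sum_{k\geq n}\|P_{E_k}p_k\|\leq1.
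$$
Thus $\|z_n\|\leq\|z\|+1$ for every $n$, contrary to (8). So $a\notin\Theta(\Lambda)$, and the graph of $L\circ B\circ L$ is not closed.

It remains to show that $\operatorname{gra}B-\Lambda$ is meager. For $b\in\operatorname{gra}B$ and $z\in\Lambda$, the inequality $q(b-z_n)\geq0$ and (6) give
$$
[b-z,z_n]\leq q(b)+q(\Theta z_n)-[\Theta z,\Theta z_n].
$$
The right-hand side is bounded in $n$. Therefore $\operatorname{gra}B-\Lambda$ is contained in the union of the closed sets $C_k=\{w\mid\sup_n[w,z_n]\leq k\}$, $k\in\mathbb N$. If some $C_k$ had an interior point, it would contain a ball of radius $\rho>0$ centered at a point $z\in\Lambda$. Then $\rho\|z_n\|\leq k-[\Theta z,\Theta z_n]$ for every $n$, again contrary to (8). ∎

This yields the announced extension of von Neumann's theorem.

**Theorem 9.** *The following are equivalent:*

*(i) For every real Hilbert space $\mathcal H$ and every closed operator $L$ from $\mathcal H$ to $\mathcal G$ with dense range, $L^*\circ B\circ L$ is maximally monotone.*

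*(ii) For every injective positive self-adjoint operator $L$ in $\mathcal G$, the graph of $L\circ B\circ L$ is closed.*

*(iii) $\Omega_B$ is thick.*

*(iv) $B$ is essentially coercive.*

*In this case, $L^*\circ B\circ L$ is maximally monotone for every closed linear relation $L\colon\mathcal H\to2^{\mathcal G}$ such that*
$$
\bigl(\overline{\operatorname{ran}L}\times\overline{\operatorname{dom}L^*}\bigr)\cap\operatorname{rint}\Omega_B\neq\varnothing.\tag{9}
$$

*Proof.* The equivalence of (iii) and (iv) is Lemma 4. Under (iii) and (9), Lemma 2(i) gives (4) with $A=0$, so Lemma 6 proves the last assertion. This includes (iii)⇒(i). The implication (i)⇒(ii) holds because maximally monotone operators have closed graphs.

Finally, suppose that (iii) fails. Then $\mathcal G$ is infinite-dimensional, so it carries a positive injective diagonal self-adjoint operator $T$ such that $T$ and $T^{-1}$ are unbounded. By Theorem 8(ii), (ii) fails. ∎

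**Remark 10.** Let us relate these results to earlier work.

(i) If $B$ is linear, bounded, and strongly monotone, then $\Omega_B=\mathcal G\times\mathcal G$, and (9) holds for every closed linear relation. For $B=\mathrm{Id}$ we recover von Neumann's theorem. Viewing a complex Hilbert space as a real one, we also recover the maximal accretivity of $L^*(\mathrm{Id}+iS)L$ for $S$ bounded and self-adjoint; see [11, Proposition 2.3].

(ii) For $L$ bounded and $A=0$, (4) reads $0\in\operatorname{rint}(\pi_1(\Omega_B)-\operatorname{ran}L)$. This is a qualification condition of the kind used in [13, 16]. For unbounded $L$, (4) constrains $\operatorname{ran}L$ and $\operatorname{dom}L^*$ jointly.

(iii) The solvability of inclusions governed by $L^*\circ B\circ L$, for $L$ with closed range and $B$ strongly monotone, is studied in [15]. In the linear case, [8] characterizes the maximality of the operator associated with a given accretive form. We are not aware of an earlier condition on $B$ alone which is necessary and sufficient for maximality over all $L$.

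(iv) The use of a unitary orbit is inspired by another theorem of von Neumann: an unbounded self-adjoint operator in a separable space has a unitary copy whose domain meets its own only at $0$ (see [9]). In Theorem 8, the copy is instead fitted to an unbounded sequence in $\operatorname{gra}B$.

For essentially coercive operators, the maximality hypothesis of [6, Theorem 8] with one composite term follows from a relative interior condition, whether or not the range of $L$ is dense. Recall that $B$ is *$3^*$-monotone* if $\operatorname{dom}B\times\operatorname{ran}B\subset\Omega_B$.

**Corollary 11.** *Suppose that $B$ is essentially coercive. Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $L$ be a closed operator from $\mathcal H$ to $\mathcal G$ such that $L(\operatorname{int}\operatorname{dom}A)\cap\operatorname{rint}\operatorname{dom}B\neq\varnothing$. Then $A+L^*\circ B\circ L$ is maximally monotone. If $B$ is also $3^*$-monotone, then*
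$$
\operatorname{ran}(A+L^*\circ B\circ L)\simeq A\bigl(L^{-1}(\operatorname{dom}B)\bigr)+L^*(\operatorname{ran}B).
$$

*Proof.* By (1), there exists $x_0\in\operatorname{dom}L\cap\operatorname{int}\operatorname{dom}A$ such that $Lx_0\in\operatorname{rint}\pi_1(\Omega_B)$. The convex set
$$
C=\Omega_B-\bigl(\operatorname{conv}L(\operatorname{dom}A)\bigr)\times\{0\}
$$
is thick by Lemmas 4 and 2(ii). Take $(y_1,v_1)\in\operatorname{rint}C$ and write $y_1=y-Lx$, where $y\in\pi_1(\Omega_B)$ and $x\in\operatorname{dom}L$. For small $t>0$,
$$
Lx_0-t(y-Lx_0)\in\pi_1(\Omega_B)\quad\text{and}\quad x_0-t(x-x_0)\in\operatorname{dom}A\cap\operatorname{dom}L.
$$
Hence $(-ty_1,v_2)\in C$ for some $v_2$. The point $\bigl(t(y_1,v_1)+(-ty_1,v_2)\bigr)/(1+t)$ lies in $\operatorname{rint}C$. It also lies in $\{0\}\times\mathcal G$, which is the closure of $V=\{0\}\times\operatorname{dom}L^*$. Lemma 2(i) now gives (4), and Lemma 6 gives maximality. The range formula then follows from [6, Theorem 8], which asserts it whenever $B$ is $3^*$-monotone and the sum is maximally monotone. ∎

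We can thus remove the density of the range from Theorem 9(i).

**Corollary 12.** *The following hold:*

*(i) Suppose that $0\in\operatorname{rint}\operatorname{dom}B$. Then $L^*\circ B\circ L$ is maximally monotone for every closed operator $L$ with values in $\mathcal G$ if and only if $B$ is essentially coercive.*

*(ii) In general, $L^*\circ B\circ L$ is maximally monotone for every closed operator $L$ with values in $\mathcal G$ if and only if, for every closed subspace $V$ of $\mathcal G$, the operator $B_V\colon V\to2^V\colon y\mapsto P_V(By)$ is maximally monotone and essentially coercive.*

*Proof.* (i): Combine Theorem 9 with Corollary 11 for $A=0$.

(ii): Let $\iota\colon V\to\mathcal G$ be the inclusion, so that $B_V=\iota^*\circ B\circ\iota$. The closed operators $L$ with $\overline{\operatorname{ran}L}=V$ are the operators $\iota\circ L_0$, where $L_0$ is a closed operator with dense range in $V$. They satisfy $L^*\circ B\circ L=L_0^*\circ B_V\circ L_0$. The choice $L=\iota$ shows that the maximality of $B_V$ is necessary. It remains to apply Theorem 9 in $V$. ∎

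The remaining statements identify the essentially coercive operators in three standard classes. The first class contains all subdifferentials of proper lower semicontinuous convex functions [5].

**Example 13.** Suppose that $B$ is $3^*$-monotone. Then $B$ is essentially coercive if and only if $\operatorname{dom}B$ and $\operatorname{ran}B$ are thick.

*Proof.* We use Lemma 4. Necessity follows from (1) and Lemma 2(ii). Conversely, $\Omega_B$ contains the thick set $\operatorname{dom}B\times\operatorname{ran}B$, and hence a ball of a closed affine subspace of finite codimension. By Lemma 2(ii), $\Omega_B$ is thick. ∎

**Example 14.** Suppose that $B\colon\mathcal G\to\mathcal G$ is linear and bounded. Then $B$ is essentially coercive if and only if $B+B^*$ has closed range and finite-dimensional kernel.

*Proof.* Under the latter condition, set $E=\ker(B+B^*)$. There exists $\alpha>0$ such that $\langle y\mid By\rangle\geq\alpha\|y-P_Ey\|^2$ for every $y$. Hence $\|y\|\leq\|P_Ey\|+1+\langle y\mid By\rangle/\alpha$, and (2) follows since $B$ is bounded.

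If the condition fails, Weyl's criterion provides an orthonormal sequence $(e_n)$ such that $\langle e_n\mid Be_n\rangle\to0$. For every $t>0$, the points $t(e_n,Be_n)$ converge weakly to $0$. Thus (2) would give $t\leq\gamma$ for every $t>0$. ∎

**Remark 15.** Let $\mathcal K$ be an infinite-dimensional real Hilbert space, and let $B\colon(y_1,y_2)\mapsto(-y_2,y_1)$ act on $\mathcal G=\mathcal K\times\mathcal K$. This operator has the same domain and range as $\mathrm{Id}$. By Theorem 8 and the comment preceding it, $L\circ B\circ L$ is maximally monotone whenever $L$ is injective and self-adjoint and $L$ or $L^{-1}$ is bounded. Yet $B$ is not essentially coercive, by Example 14. So no condition on $\operatorname{dom}B$ and $\operatorname{ran}B$ can replace Theorem 9(iii). The example also shows that real scalars matter for necessity. Indeed, $B$ is multiplication by $i$ on the complexification of $\mathcal K$, and $L^*\circ B\circ L=iL^*L$ is maximally monotone for every complex-linear closed operator $L$.

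For superposition operators, Theorem 9 singles out the usual growth and coercivity condition of elliptic theory, as found in [7] with exponent $2$.

**Example 16.** Let $O$ be a nonempty bounded open subset of $\mathbb R^N$, let $\beta\colon\mathbb R^d\to2^{\mathbb R^d}$ be maximally monotone, and set $\mathcal G=L^2(O;\mathbb R^d)$. Define $B$ by declaring that $v\in By$ if $v(x)\in\beta(y(x))$ almost everywhere. This operator is maximally monotone [4, Exemple 2.3.3]. It has the properties listed in Theorem 9 if and only if there exist $c,c'>0$ such that
$$
(\forall(\xi,\zeta)\in\operatorname{gra}\beta)\quad|\xi|^2+|\zeta|^2\leq c\,\xi\cdot\zeta+c'.\tag{10}
$$

*Proof.* Integrating (10) gives $\|b\|^2\leq c\,q(b)+c'|O|$ on $\operatorname{gra}B$, which implies (2) with $E=\{0\}$.

Suppose that (10) fails. For every $n\geq1$, take $\omega_n=(\xi_n,\zeta_n)\in\operatorname{gra}\beta$ such that $|\omega_n|^2>n\,\xi_n\cdot\zeta_n+n^2$. Since $\xi_n\cdot\zeta_n\geq-|\omega_n|^2/2$, we have $|\omega_n|\to+\infty$. Fix $\omega_0\in\operatorname{gra}\beta$. By monotonicity,
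$$
-|\omega_0|\,|\omega_n|-|\omega_0|^2\leq\xi_n\cdot\zeta_n\leq|\omega_n|^2/n,
$$
so that $\xi_n\cdot\zeta_n/|\omega_n|^2\to0$.

Let $t>0$. For large $n$, choose $O_n\subset O$ of measure $t^2/|\omega_n|^2$. Let $b_n\in\operatorname{gra}B$ be equal to $\omega_n$ on $O_n$ and to $\omega_0$ elsewhere, and let $b_0$ be the constant function $\omega_0$. Then $\|b_n\|\geq t$ and $q(b_n)\to q(b_0)$. Moreover, $b_n\rightharpoonup b_0$, because $(b_n-b_0)$ is bounded and supported on sets whose measures tend to $0$. Thus (2) would give $t\leq\gamma(1+|q(b_0)|+\|b_0\|)$ for every $t>0$, which is impossible. ∎
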